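\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,array}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{K}}
\newcommand{\sm}{\mathcal{B}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\gap}{\mathrm{DualityGap}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\adagrad}{\textsc{AdaGrad}}
\newcommand{\adagradplus}{\textsc{AdaGrad+}}
\newcommand{\adaacsa}{\textsc{AdaACSA}}
\newcommand{\adaagdplus}{\textsc{AdaAGD+}}
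\newcommand{\adamp}{\textsc{Adaptive Mirror Prox}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\allowdisplaybreaks

\begin{document}

\title{A Short Analysis of Adaptive Gradient Methods\\ for Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ene, Nguyen and Vladu: their accelerated per-coordinate methods \adaacsa{} and \adaagdplus{} converge at nearly optimal rates on smooth and non-smooth constrained convex problems, with exact or stochastic gradients. The proof rests on one deterministic inequality, which holds for arbitrary input vectors and lets us replace the adaptive preconditioner by any fixed diagonal matrix at an explicit additive cost. What remains is the classical analysis of a non-adaptive method, carried out once for both algorithms and all four settings.

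The argument also gives the guarantees for \adagradplus{} and \adamp{}. A one-dimensional example shows that the $\sqrt{\ln T}$ factor in the stochastic rate of \adaacsa{} is necessary.
\end{abstract}

\section{Introduction}

The right step size for a gradient method depends on the smoothness of the objective and on the noise in its gradients. These quantities are seldom known, and they may differ from one coordinate to the next. Adaptive methods, beginning with \adagrad{} \citep{DHS11,MS10}, learn a step size for each coordinate as they run.

\citet{ENV21} showed that this can be combined with acceleration and with constraints. Their algorithms \adaacsa{} and \adaagdplus{} maintain a diagonal preconditioner $D_t$ that grows with the movement of the iterates. Given only a bound on the diameter of the domain, both attain the rate $1/T^2$ on smooth functions, and the rate $\sqrt{\ln T/T}$ on non-smooth functions or with noisy gradients.

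The obstacle in analyzing these methods is that $D_t$ depends on the whole trajectory, and hence on the objective and the noise. Existing proofs bring in the assumptions on the objective first, and then control $D_t$ in each resulting setting. In this paper we eliminate $D_t$ first, before the objective is mentioned. The settings then no longer need separate treatment.

\begin{table}[t]
\centering\small
\begin{tabular}{|P{2.3cm}|P{3.5cm}|P{5.1cm}|P{2.4cm}|}
\hline
analysis & cases & control of the preconditioner & noise term for smooth $f$\\
\hline
\citet{ENV21} & two algorithms, four settings each & stopping time for each coordinate; a $d$-variable maximization; Jensen's inequality for $\sqrt{x\ln x}$ & $\sigma\sqrt{\ln T}/\sqrt T$\\
\hline
\citet{WY26} & \adaacsa{}; smooth and Lipschitz separately & noise bounded in terms of $\E[D_{T+1}]$; then a bound on $\E[D_{T+1}]$ & $\sigma\ln T/\sqrt T$\\
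\hline
this paper & one argument for both algorithms and all settings & the inequality $\ln x\le x-1$, used once & $\sigma\sqrt{\ln T}/\sqrt T$\\
\hline
\end{tabular}
\caption{Analyses of the accelerated methods whose step sizes are set by iterate movement.}
\label{table:comparison}
\end{table}

\paragraph*{Previous Work.}
Step sizes based on iterate movement were used by \citet{BL19} in the scalar setting. The accelerated per-coordinate guarantees are Theorems 3.3--3.6 of \citet{ENV21}, proved in Section 5 and Appendices D--H of that paper. \adaacsa{} is analyzed there following \citet{Lan12}, and \adaagdplus{} through the upper and lower estimates of \citet{CDO18}. The error due to smoothness is handled by splitting time at the last step where $D_{t,i}$ is below a threshold. The errors due to non-smoothness and noise are handled by applying Cauchy--Schwarz across iterations and maximizing a function of the form $a\sqrt{\sum_i\ln D_i}-\sum_iD_i$.

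The closest later work we know is that of \citet{WY26}. They simplify the analysis of scalar \adagradplus{} and \adaacsa{}, and discuss a block-diagonal extension. They bound the noise in terms of the expected final preconditioner, which must then be bounded in turn. Their smooth stochastic guarantee (Theorem 6 there) has $\ln T$ in place of $\sqrt{\ln T}$, and their algorithms do not include \adaagdplus{}. On the other hand, they treat composite, H\"older-smooth and non-convex objectives, which we do not consider.

\citet{KLBC19}, \citet{JRGS20} and \citet{RJS24} obtain rates without logarithms by accumulating gradient differences. Those are different algorithms, and their guarantees do not imply the theorem proved here.

\paragraph*{Our Contributions.}
We show that, whatever vectors $g_t$ they are fed, the mirror descent and dual averaging iterates $z_t$ with movement-based step sizes satisfy
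\begin{equation}\label{eq:key}
\sum_{t=1}^T\Big(\ip{g_t}{z_t-u}+\nm{z_t-z_{t-1}}_\Lambda^2\Big)\le 3R^2\sum_{i=1}^d\lambda_i\ln(18\lambda_i)
\end{equation}
for every feasible $u$ and \emph{every} $\Lambda=\diag(\lambda_1,\dots,\lambda_d)\succeq I$. Here $R$ bounds the $\ell_\infty$ diameter of the domain. Up to a logarithmic factor, this is the inequality one would get by running the method with the fixed preconditioner $2\Lambda$. Since $\Lambda$ appears only in the analysis, we may tune it using the smoothness, the Lipschitz constant, the variance and the horizon. The theorem follows with no stopping times, no estimate of $D_T$ or its expectation, and no separate theory for dual averaging (Table \ref{table:comparison}).

The proof is self-contained, but several of its ingredients are known. The two telescoping sums in Lemma \ref{lem:steps} appear, up to a constant, in Lemma 4.3 of \citet{ENV21}, whose non-smooth analysis also plays $\ln D$ against $D$. Inequality \eqref{eq:forward} is a forward regret bound of the kind proved by \citet{JGS17}; see \citet{McM17} and \citet{JKM23} for other joint treatments of mirror descent and dual averaging. Condition \eqref{eq:model} and the computation in Section \ref{sec:analysis} follow the non-adaptive analysis of \citet{Lan12}. Comparison with a ``virtual'' step size was made systematic by \citet{RJS24}, for scalar rules based on gradient differences, through an inequality in expectation that involves the objective and the oracle. What we add is that the movement rule satisfies the comparison \eqref{eq:key}, which involves neither, and that this inequality is all one needs to know about it.

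\section*{Roadmap}

\begin{tabular}{@{}P{2.7cm}P{12cm}}
\textbf{Section \ref{sec:prelim}} & We fix the notation and the assumptions.\\
\textbf{Section \ref{sec:schemes}} & We recall the algorithms and state their guarantees.\\
\textbf{Section \ref{sec:steps}} & We prove inequality \eqref{eq:key}.\\
\textbf{Section \ref{sec:analysis}} & We deduce the convergence rates. This completes the main proof.\\
\textbf{Appendix \ref{sec:mp}} & We apply the same argument to variational inequalities.\\
\textbf{Appendix \ref{sec:lower}} & We show that \adaacsa{} does incur the $\sqrt{\ln T}$ factor.
\end{tabular}

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Constrained Convex Optimization.}
Let $\dom\subseteq\R^d$ be non-empty, compact and convex, let $f\colon\R^d\to\R$ be convex, and let $x^*$ minimize $f$ over $\dom$. We write $\nabla f(x)$ for a fixed choice of subgradient. We assume that there are $\sm=\diag(\beta_1,\dots,\beta_d)$ with all $\beta_i\ge1$, and $M\ge0$, such that
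\begin{equation}\label{eq:model}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\nm{y-x}_\sm^2+M\nm{y-x}\qquad\text{for all }x,y\in\dom .
\end{equation}
With $M=0$, this says that $f$ is $1$-smooth with respect to $\nm\cdot_\sm$. If instead $\nm{\nabla f}\le G$ on $\dom$, then \eqref{eq:model} holds with $\sm=I$ and $M=2G$, because $f(y)-f(x)\le\ip{\nabla f(y)}{y-x}$.

\paragraph*{Stochastic Gradients.}
The $t$-th query $x_t$ is answered by a vector $\widetilde\nabla f(x_t)$, whose error $\xi_t=\nabla f(x_t)-\widetilde\nabla f(x_t)$ satisfies
\begin{equation}\label{eq:noise}
\E\left[\xi_t\mid\text{earlier answers}\right]=0,\qquad \E\big[\nm{\xi_t}^2\big]\le\sigma^2 .
\end{equation}
Exact gradients correspond to $\sigma=0$.

\paragraph*{Notation.}
We write $\nm\cdot$ for the Euclidean norm, and $\nm x_D^2=\sum_iD_ix_i^2$ for a diagonal matrix $D\succeq0$. The number $R>0$ is any upper bound on the $\ell_\infty$ diameter of $\dom$, so that $\nm{x-y}_D^2\le R^2\tr(D)$ for $x,y\in\dom$. All constants hidden by $O(\cdot)$ are absolute. For $\Lambda=\diag(\lambda_1,\dots,\lambda_d)\succeq I$ and $S\ge0$, we set
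\[
C(\Lambda)=3R^2\sum_{i=1}^d\lambda_i\ln(18\lambda_i),\qquad L(S)=\ln\Big(e+\frac{S}{R\sqrt d}\Big).
\]

\section{Adaptive Schemes for Constrained Convex Optimization}\label{sec:schemes}

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
Start from $y_0=z_0\in\dom$ and $D_1=I$. For $t=1,\dots,T$, compute
\begin{align*}
x_t&=(1-\theta_t)y_{t-1}+\theta_tz_{t-1},\qquad g_t=a_t\widetilde\nabla f(x_t),\\
z_t&=\arg\min_{v\in\dom}q_t(v),\qquad m_t=z_t-z_{t-1},\\
y_t&=(1-\theta_t)y_{t-1}+\theta_tz_t,\\
D_{t+1,i}^2&=D_{t,i}^2\left(1+m_{t,i}^2/R^2\right)\qquad\text{for }i=1,\dots,d,
\end{align*}
where $q_t$ is given throughout by one of the two rules
\begin{align*}
q_t(v)&=\ip{g_t}{v}+\tfrac12\nm{v-z_{t-1}}_{D_t}^2&&\text{(mirror descent)},\\
q_t(v)&=\ip{g_1+\dots+g_t}{v}+\tfrac12\nm{v-z_0}_{D_t}^2&&\text{(dual averaging)}.
\end{align*}
\end{minipage}}
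\caption{The common form of \adaacsa{}, \adaagdplus{} and \adagradplus{}.}
\label{alg:common}
\end{figure}

The three minimization algorithms of \citet{ENV21} are the following instances of Figure \ref{alg:common}.
\begin{center}
\begin{tabular}{|r|l|c|c|c|}
\hline
 & rule & $a_t$ & $\theta_t$ & output\\
\hline
\adaacsa & mirror descent & $(t+2)/3$ & $3/(t+2)$ & $y_T$\\
\adaagdplus & dual averaging & $t$ & $2/(t+1)$ & $y_T$\\
\adagradplus & mirror descent & $1$ & $1$ & $\overline y_T=\frac1T\sum_{t=1}^Ty_t$\\
\hline
\end{tabular}
\end{center}
For \adaacsa{} and \adagradplus{}, our $x_t$ and $D_t$ are their $x_{t-1}$ and $D_{t-1}$. Given a diameter bound $R_\infty$, their deterministic algorithms use $R=R_\infty$ and their stochastic algorithms use $R=\sqrt2R_\infty$. Both choices are covered, since $R$ is an arbitrary upper bound.

\paragraph*{Convergence Guarantees for \adaacsa{} and \adaagdplus{}.}
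The main theorem combines Theorems 3.3--3.6 of \citet{ENV21}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:noise}. For every $T\ge1$, the output of \adaacsa{} or \adaagdplus{} satisfies
\[
\E\left[f(y_T)-f(x^*)\right]\le O\Bigg(\frac{R^2\sum_{i=1}^d\beta_i\ln(2\beta_i)}{T^2}+\frac{R\sqrt d\,(M+\sigma)\sqrt{L\big((M+\sigma)T^{3/2}\big)}}{\sqrt T}\Bigg).
\]
In particular, if $\nm{\nabla f}\le G$ on $\dom$, the expected error is
\[
O\Bigg(\frac{R\sqrt d\,(G+\sigma)\sqrt{L\big((G+\sigma)T^{3/2}\big)}}{\sqrt T}+\frac{R^2d}{T^2}\Bigg),
\]
and if $f$ is $1$-smooth with respect to $\nm\cdot_\sm$, it is
\[
O\Bigg(\frac{R^2\sum_{i=1}^d\beta_i\ln(2\beta_i)}{T^2}+\frac{R\sqrt d\,\sigma\sqrt{L\big(\sigma T^{3/2}\big)}}{\sqrt T}\Bigg).
\]
\end{thm}

\begin{rem}\label{rem:logs}
\citet{ENV21} write the logarithms as $\ln(GT/R)$ and $\ln(\sigma T/R)$. These are abbreviations for large $T$: their proofs arrive at expressions such as $\ln(GT^2/R)$ and $\ln(\sigma^2T^3/R^2)$, and then drop the exponents. Theorem \ref{thm:main} gives the same abbreviated bounds. Indeed, let $H=\max\{G,\sigma\}$ in the non-smooth case and $H=\sigma$ in the smooth case. If $H=0$, the term containing $L$ vanishes. Otherwise, once $T\ge\max\{2,R^2/H^2\}$ we have $HT/R\ge\sqrt T$, so our factor $L$ is $O(\ln(HT/R))$. Some such proviso is needed: Appendix \ref{sec:lower} shows that the abbreviated form, with an absolute constant, is false when $\sigma$ is of order $R/T$.
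\end{rem}

\paragraph*{Convergence Guarantees for \adagradplus{}.}
The same proof gives Theorems 3.1 and 3.2 of \citet{ENV21}, for the average that their algorithm returns.

\begin{thm}\label{thm:adagrad}
Assume \eqref{eq:model} and \eqref{eq:noise}. For every $T\ge1$, the output of \adagradplus{} satisfies
\[
\E\left[f(\overline y_T)-f(x^*)\right]\le O\Bigg(\frac{R^2\sum_{i=1}^d\beta_i\ln(2\beta_i)}{T}+\frac{R\sqrt d\,(M+\sigma)\sqrt{L\big((M+\sigma)\sqrt T\big)}}{\sqrt T}\Bigg).
\]
\end{thm}

\section{Analysis of the Adaptive Step Sizes}\label{sec:steps}

This section involves no objective function and no randomness. We begin with the recurrence for $D_t$ on its own.

\begin{lem}\label{lem:steps}
Let $m_1,\dots,m_T\in[-R,R]^d$, $D_1=I$ and $D_{t+1,i}^2=D_{t,i}^2(1+m_{t,i}^2/R^2)$. For every diagonal $\Lambda\succeq I$,
\[
\frac12R^2\tr(D_T)-\frac13\sum_{t=1}^T\nm{m_t}_{D_t}^2+\sum_{t=1}^T\nm{m_t}_\Lambda^2\le C(\Lambda).
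\]
\end{lem}

\begin{proof}
Both sides are sums over coordinates, so we may take $d=1$ and $\Lambda=\lambda\ge1$. The ratio $r=D_{t+1}/D_t$ lies in $[1,\sqrt2]$ and satisfies $m_t^2=R^2(r^2-1)$. On this interval,
\[
2(r-1)\le r^2-1\le3\ln r ,
\]
where, by convexity, the second inequality need only be checked at the endpoints. Writing $D=D_{T+1}\ge D_T$ and telescoping, we get
\[
\sum_{t=1}^TD_tm_t^2\ge2R^2(D-1),\qquad\sum_{t=1}^Tm_t^2\le3R^2\ln D .
\]
The left-hand side of the lemma is therefore at most $R^2\left(3\lambda\ln D-\frac D6+\frac23\right)$. Since $\ln D\le\ln(18\lambda)+\frac D{18\lambda}-1$, this is at most $3R^2\lambda\ln(18\lambda)$.
\end{proof}

Next we prove \eqref{eq:key}, for the two update rules together.

\begin{lem}\label{lem:key}
Let $g_1,\dots,g_T\in\R^d$ be arbitrary, and define $z_t,m_t,D_t$ as in Figure \ref{alg:common}, by either rule. For every $u\in\dom$ and every diagonal $\Lambda\succeq I$,
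\[
\sum_{t=1}^T\Big(\ip{g_t}{z_t-u}+\nm{m_t}_\Lambda^2\Big)\le C(\Lambda).
\]
\end{lem}

\begin{proof}
Put $D_0=I$ and $q_0(v)=\frac12\nm{v-z_0}^2$, and let $V_t(v)=q_t(v)-q_t(z_t)$. The quadratic $q_t$ has Hessian $D_t$ and is minimized over $\dom$ at $z_t$, so
\begin{equation}\label{eq:growth}
V_t(v)\ge\tfrac12\nm{v-z_t}_{D_t}^2\qquad\text{for all }v\in\dom .
\end{equation}
For $t\ge1$ we have $q_t(v)=\ip{g_t}{v}+h_t(v)$ up to an additive constant, where
\[
h_t(v)=\begin{cases}
\frac12\nm{v-z_{t-1}}_{D_{t-1}}^2+\frac12\nm{v-z_{t-1}}_{D_t-D_{t-1}}^2&\text{for mirror descent},\\[3pt]
V_{t-1}(v)+\frac12\nm{v-z_0}_{D_t-D_{t-1}}^2&\text{for dual averaging}.
\end{cases}
\]
In both cases, \eqref{eq:growth} and $D_{t-1}\preceq D_t\preceq\frac32D_{t-1}$ give
\[
\tfrac13\nm{v-z_{t-1}}_{D_t}^2\le h_t(v)\le V_{t-1}(v)+\tfrac12R^2\tr(D_t-D_{t-1})\qquad\text{for all }v\in\dom .
\]
Using the upper bound at $u$ and the lower bound at $z_t$,
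\begin{align*}
\ip{g_t}{z_t-u}&=h_t(u)-h_t(z_t)-V_t(u)\\
&\le V_{t-1}(u)-V_t(u)+\tfrac12R^2\tr(D_t-D_{t-1})-\tfrac13\nm{m_t}_{D_t}^2 .
\end{align*}
We sum over $t$. Since $V_0(u)\le\frac12R^2\tr(D_0)$ and $V_T(u)\ge0$,
\begin{equation}\label{eq:forward}
\sum_{t=1}^T\ip{g_t}{z_t-u}\le\frac12R^2\tr(D_T)-\frac13\sum_{t=1}^T\nm{m_t}_{D_t}^2 .
\end{equation}
Now apply Lemma \ref{lem:steps}.
\end{proof}

\section{Analysis of \adaacsa{}, \adaagdplus{} and \adagradplus{}}\label{sec:analysis}

The matrices $D_t$ do not appear again in the proof. Let $\delta_t=f(y_t)-f(x^*)\ge0$, let $A_t=a_t/\theta_t$ for $t\ge1$, and let $A_0=0$. All three algorithms have $0<\theta_t\le1$ and $a_t\theta_t\le2$.

\begin{lem}\label{lem:progress}
Assume \eqref{eq:model} and \eqref{eq:noise}, and let $S=(M+\sigma)\big(\sum_{t=1}^Ta_t^2\big)^{1/2}$. Then
\[
\E\Bigg[\sum_{t=1}^T\big(A_t\delta_t-(A_t-a_t)\delta_{t-1}\big)\Bigg]\le O\Bigg(R^2\sum_{i=1}^d\beta_i\ln(2\beta_i)+R\sqrt d\,S\sqrt{L(S)}\Bigg).
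\]
\end{lem}

\begin{proof}
The affine function $\ell(v)=f(x_t)+\ip{\nabla f(x_t)}{v-x_t}$ lies below $f$, so
\[
\ell(y_t)=(1-\theta_t)\ell(y_{t-1})+\theta_t\ell(z_t)\le(1-\theta_t)f(y_{t-1})+\theta_tf(x^*)+\theta_t\ip{\nabla f(x_t)}{z_t-x^*}.
\]
Since $y_t-x_t=\theta_tm_t$, condition \eqref{eq:model} gives $f(y_t)\le\ell(y_t)+\frac12\theta_t^2\nm{m_t}_\sm^2+\theta_tM\nm{m_t}$. We combine the two bounds, multiply by $A_t$, and substitute $a_t\nabla f(x_t)=g_t+a_t\xi_t$. For any fixed $\mu>0$,
\begin{align*}
&A_t\delta_t-(A_t-a_t)\delta_{t-1}\\
&\quad\le\ip{g_t+a_t\xi_t}{z_t-x^*}+\nm{m_t}_\sm^2+a_tM\nm{m_t}\\
&\quad\le\ip{g_t}{z_t-x^*}+\nm{m_t}_\sm^2+a_t\left(M+\nm{\xi_t}\right)\nm{m_t}+a_t\ip{\xi_t}{z_{t-1}-x^*}\\
&\quad\le\underbrace{\ip{g_t}{z_t-x^*}+\nm{m_t}_{\sm+\mu I}^2}_{(\star)}+\underbrace{\frac{a_t^2\left(M+\nm{\xi_t}\right)^2}{4\mu}}_{(\star\star)}+\underbrace{a_t\ip{\xi_t}{z_{t-1}-x^*}}_{(\diamond)},
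\end{align*}
where the last step uses $bc\le b^2/(4\mu)+\mu c^2$.

By Lemma \ref{lem:key}, the terms $(\star)$ sum to at most $C(\sm+\mu I)$ on every run. By \eqref{eq:noise}, the terms $(\star\star)$ have expected sum at most $S^2/\mu$, and each term $(\diamond)$ has mean zero, as $z_{t-1}$ is determined by the earlier answers. Thus the expectation in the lemma is at most $C(\sm+\mu I)+S^2/\mu$.

It remains to choose $\mu$. Let $s=S/(R\sqrt d)$. Since $\beta_i+\mu\le2\max\{\beta_i,\mu\}$,
\begin{equation}\label{eq:tune}
C(\sm+\mu I)+\frac{S^2}\mu\le O\Bigg(R^2\sum_{i=1}^d\beta_i\ln(2\beta_i)+R^2d\,\Big(\mu\ln(e+\mu)+\frac{s^2}\mu\Big)\Bigg).
\end{equation}
For $\mu=s/\sqrt{\ln(e+s)}\le s$, both $\mu\ln(e+\mu)$ and $s^2/\mu$ are at most $s\sqrt{L(S)}$, which gives the claim. If $s=0$, let $\mu\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $A_t=(t+2)^2/9$ for \adaacsa{} and $A_t=t(t+1)/2$ for \adaagdplus{}. Hence $A_t-a_t$ equals $(t+2)(t-1)/9$ or $t(t-1)/2$, and in both cases it is at most $A_{t-1}$. The sum in Lemma \ref{lem:progress} is therefore at least $A_T\delta_T\ge T^2\delta_T/9$. Moreover $a_t\le t$, so $S\le(M+\sigma)T^{3/2}$. This proves the first bound. The other two are the cases $\sm=I$, $M=2G$ and $M=0$.
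\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adagrad}]
Here $A_t=a_t=1$, so $S=(M+\sigma)\sqrt T$. The sum in Lemma \ref{lem:progress} is $\sum_{t=1}^T\delta_t$, which is at least $T\left(f(\overline y_T)-f(x^*)\right)$ by convexity.
\end{proof}

\appendix

\section{Analysis of \adamp{} for Variational Inequalities}\label{sec:mp}

Neither appendix is used in the proof of Theorem \ref{thm:main}. Here we show that Lemma \ref{lem:steps} also gives Theorem 3.7 of \citet{ENV21}.

Let $F\colon\dom\to\R^d$ be a monotone operator with a gap function $\Delta$. This means that $\Delta(x,u)$ is convex in $x$ and at most $\ip{F(x)}{x-u}$. Set $\gap(x)=\sup_{u\in\dom}\Delta(x,u)$. Starting from $z_0\in\dom$ and $D_1=I$, \adamp{} computes
\begin{align*}
x_t&=\arg\min_{v\in\dom}\Big\{\ip{F(z_{t-1})}{v}+\tfrac12\nm{v-z_{t-1}}_{D_t}^2\Big\},\\
z_t&=\arg\min_{v\in\dom}\Big\{\ip{F(x_t)}{v}+\tfrac12\nm{v-z_{t-1}}_{D_t}^2\Big\}.
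\end{align*}
It updates $D_t$ as in Lemma \ref{lem:steps}, with $m_{t,i}^2=\frac12\big((x_{t,i}-z_{t-1,i})^2+(x_{t,i}-z_{t,i})^2\big)\le R^2$, and returns $\overline x_T=\frac1T\sum_{t=1}^Tx_t$.

\begin{thm}
If $\nm F\le G$ on $\dom$, then
\[
\gap(\overline x_T)\le O\Bigg(\frac{R\sqrt d\,G\sqrt{L(G\sqrt T)}}{\sqrt T}+\frac{R^2d}T\Bigg).
\]
If $\nm{F(x)-F(y)}_{\sm^{-1}}\le\nm{x-y}_\sm$ on $\dom$, where $\sm=\diag(\beta_1,\dots,\beta_d)\succeq I$, then
\[
\gap(\overline x_T)\le\frac{3R^2\sum_{i=1}^d\beta_i\ln(18\beta_i)}T .
\]
\end{thm}

\begin{proof}
We start as in \citet{Nem04}. Fix $u\in\dom$. Apply the growth inequality \eqref{eq:growth} to the first minimization at $v=z_t$ and to the second at $v=u$, and add the results. With $e_t=\ip{F(x_t)-F(z_{t-1})}{x_t-z_t}$, this gives
\[
\ip{F(x_t)}{x_t-u}\le\tfrac12\nm{u-z_{t-1}}_{D_t}^2-\tfrac12\nm{u-z_t}_{D_t}^2-\nm{m_t}_{D_t}^2+e_t .
\]
We sum over $t$, using the convexity of $\Delta$ and $\nm{u-z_{t-1}}_{D_t-D_{t-1}}^2\le R^2\tr(D_t-D_{t-1})$:
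\[
T\,\Delta(\overline x_T,u)\le\frac12R^2\tr(D_T)-\sum_{t=1}^T\nm{m_t}_{D_t}^2+\sum_{t=1}^Te_t .
\]
In the smooth case, $e_t\le\nm{x_t-z_{t-1}}_\sm\nm{x_t-z_t}_\sm\le\nm{m_t}_\sm^2$, so Lemma \ref{lem:steps} bounds the right-hand side by $C(\sm)$. In the bounded case, $e_t\le2\sqrt2\,G\nm{m_t}\le\mu\nm{m_t}^2+2G^2/\mu$, so the lemma bounds it by $C(I+\mu I)+2G^2T/\mu$. We then choose $\mu$ as we did for \eqref{eq:tune}, with $S=G\sqrt{2T}$.
\end{proof}

\section{A Lower Bound for \adaacsa{} in the Stochastic Setting}\label{sec:lower}

\begin{prop}
Let $\dom=[0,1]$, $z_0=0$ and $R\ge1$. There is an absolute constant $T_0$ with the following property. For all $T\ge T_0$ and $\sigma\ge1/T$, there are a linear function $f$ and an oracle satisfying \eqref{eq:noise} for which \adaacsa{} has
\[
\E\left[f(y_T)-f(x^*)\right]\ge\frac\sigma{46}\sqrt{\frac{\ln T}T}.
\]
\end{prop}

\begin{proof}
Let $p=\ln T/(8T)\le\frac14$, $c=\sigma/(2\sqrt p)$ and $f(x)=c(1-2p)x$. Independently at each query, the oracle answers $-c$ with probability $p$, and $c$ otherwise. It is unbiased, and its variance is $4c^2p(1-p)\le\sigma^2$.

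Let $N_t$ count the negative answers before step $t$. The iterates $z_s$ start at $0$, stay in $[0,1]$, and rise only on a negative answer. Hence $\sum_{s<t}m_s^2\le\sum_{s<t}|m_s|\le2N_t$, and so $D_t\le e^{N_t}$. By Markov's inequality, with probability at least $\frac12$ we have $N_t\le2pT$, and therefore $D_t\le T^{1/4}$.

If $t>T/2$ and $T$ is large, then $a_tc\ge\frac16\sqrt{2T/\ln T}\ge T^{1/4}$. On the event just described, a negative answer at step $t$ thus gives $z_t=1$. That answer is independent of the event, so $\E[z_t]\ge p/2$.

Finally, $y_T$ is the average of $z_1,\dots,z_T$ with weights proportional to $t(t+1)$. The steps $t>T/2$ carry at least half of the weight, so $\E[y_T]\ge p/4$. Since $x^*=0$, the expected error is at least $cp/8=\sigma\sqrt p/16$, which gives the claim.
\end{proof}

Taking $\sigma=1$ and $R=\sqrt2$ shows that the factor $\sqrt{\ln T}$ in Theorem \ref{thm:main} cannot be removed. Taking $\sigma=e/T$ instead gives an error of order at least $T^{-3/2}\sqrt{\ln T}$, whereas the abbreviated smooth bound in Remark \ref{rem:logs} would be $O(T^{-3/2})$.

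\end{document}
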